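# A Short Proof that Graph Cuts Compute Optimal Moves for Robust Higher Order Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli, Ladický and Torr showed that optimal swap and expansion moves for Robust $P^n$ potentials can be found by one st-mincut, with two auxiliary variables per clique. We give a proof of a few lines that covers both moves and has no case distinction. During a move, the potential is the smallest of three numbers. The four states of the auxiliary variables produce these three numbers and a fourth that is never below their minimum. The argument allows variable weights and label-dependent truncation, and it recovers the original formulas exactly.

## 1. Introduction

Many labelling problems in computer vision benefit from asking the pixels of an image region to agree on a label. The $P^n$ Potts model [3] charges a fixed price for any disagreement. The Robust $P^n$ model of Kohli, Ladický and Torr [4] raises the price gradually up to a ceiling, so that a few dissenting pixels are tolerated. The main theorem of [4] makes this model practical: its optimal $\alpha\beta$-swap and $\alpha$-expansion moves are minimum cuts in a graph with only two extra nodes per clique.

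The original proof treats the two moves separately. It divides each into two cases, evaluates the minimum over each auxiliary variable as a piecewise function, and matches the pieces. A later proof by Russell *et al.* [9] goes through an enlarged label set and a new family of moves.

In this paper we derive the theorem from the observation that

$$\min\{0,a,b\}=\min\{0,a,b,a+b\}\quad\text{unless $a$ and $b$ are both negative.}$$

The right side is the minimum of $ua+vb$ over two independent binary variables $u$ and $v$. We never need to determine which state attains this minimum, or which kind of move is being made. The theorem and the resulting pairwise energy are due to [4]. Our contribution is the shorter argument.

**Outline of the Paper** Section 2 describes the moves, earlier work and the standard reduction to st-mincut. Section 3 defines the potentials. Section 4 states the theorem and matches it to the statements in [4]. Section 5 compares the proofs. The appendix contains the proofs of all the statements.

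## 2. Energy Minimization

Let $\mathcal V$ be a finite set of variables and $\mathcal L$ a finite set of at least two labels. We consider energies

$$E(\mathbf x)=\sum_i\psi_i(x_i)+\sum_{ij}\psi_{ij}(x_i,x_j)+\sum_c\psi_c(\mathbf x),\qquad \mathbf x\in\mathcal L^{\mathcal V},\tag{1}$$

where each $\psi_c$ is a robust potential (section 3) on a clique $c\subseteq\mathcal V$. We write $[S]$ for 1 if the statement $S$ is true and 0 otherwise.

### 2.1. Expansion and Swap Moves

Fix a label $\alpha$ and a *base* labelling $\mathbf y$. A binary vector $\mathbf t$ determines the labelling $\mathbf x=T(\mathbf y,\mathbf t)$ given by

$$x_i=\begin{cases}\alpha&\text{if } t_i=0,\\ y_i&\text{if } t_i=1.\end{cases}\tag{2}$$

Both moves of Boykov *et al.* [2] from a current labelling $\mathbf x^p$ have this form.

- In an *$\alpha$-expansion*, each variable keeps its label or changes to $\alpha$. Take $\mathbf y=\mathbf x^p$ and leave every $t_i$ free.
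- In an *$\alpha\beta$-swap*, the variables labelled $\alpha$ or $\beta$ choose again between these two labels. Obtain $\mathbf y$ from $\mathbf x^p$ by overwriting each $\alpha$ with $\beta$, and fix $t_i=1$ wherever $y_i\ne\beta$.

A move is *optimal* if it minimizes $E(T(\mathbf y,\mathbf t))$ over the free $t_i$. As usual, we assume that any pairwise potential joining two free variables satisfies

$$\psi_{ij}(\alpha,\alpha)+\psi_{ij}(y_i,y_j)\le\psi_{ij}(\alpha,y_j)+\psi_{ij}(y_i,\alpha).\tag{3}$$

Metrics satisfy this for expansions, and semi-metrics satisfy it for swaps.

### 2.2. Related Work

Russell *et al.* [9] recover the optimal moves of [4] within a more general hierarchical model. They attach to each clique a variable that takes a label in $\mathcal L$ or a new "free" label. They then construct three-label range moves, encoded by two bits with an infinite penalty on the unused state. Separate arguments show that these moves give the optimal swap and the optimal expansion of the original energy. Pansari and Kumar [7] obtain the expansion algorithm as a special case of a range expansion algorithm for a larger class of potentials.

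Our ingredients have precedents. The identity $\min\{0,a\}=\min_{u\in\{0,1\}}ua$ is a standard device of pseudo-Boolean optimization [1]. The fact that two labels cannot both lie below their truncation thresholds is used in [4] and [9]. Closest to our use of it, Osokin and Vetrov [6], following Rother *et al.* [8], remark that the minimum over labels in the unweighted model can be replaced by a sum. They introduce one switching variable per label, for a Lagrangian relaxation rather than for moves. The common form (2) comes from Schmidt and Alahari [10], whose expansion-shrink moves for pairwise energies contain both swaps and expansions.

### 2.3. Submodular Quadratics and Graph Cuts

A *submodular quadratic* is a multilinear polynomial of degree at most two in binary variables, in which no product $uv$ has a positive coefficient. This property is preserved by adding such polynomials and by fixing variables.

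Minimizing a submodular quadratic is an st-mincut problem [1, 5], by the following construction. Create one node per variable, and read the source side of a cut as the value 1. For $\kappa\ge0$, rewrite each product $-\kappa uv$ as $\kappa u(1-v)-\kappa u$. The term $\kappa u(1-v)$ is the cost of an edge $u\to v$ of capacity $\kappa$. A linear term $\kappa u$ is an edge from $u$ to the sink. A linear term $-\kappa u=\kappa(1-u)-\kappa$ is, up to a constant, an edge from the source to $u$.

## 3. Robust Higher Order Potentials

Give the variables of a clique $c$ weights $w_i\ge0$ with total $P$. The weight that disagrees with label $k$ is

$$D_k(\mathbf x)=\sum_{i\in c}w_i\,[x_i\ne k].$$

A *robust potential* is a function

$$\psi_c(\mathbf x)=\min\Big\{\gamma_{\max},\ \min_{k\in\mathcal L}\big(\gamma_k+\theta_kD_k(\mathbf x)\big)\Big\},\tag{4}$$

whose parameters satisfy

$$Q_k>0,\qquad \theta_k=\frac{\gamma_{\max}-\gamma_k}{Q_k}\ge0,\qquad Q_a+Q_b\le P\quad(a\ne b).\tag{5}$$

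This is the full class for which [4] proves its theorems, except that we also allow $Q_a+Q_b=P$. The basic Robust $P^n$ model has $w_i=1$ and $Q_k=Q$.

It is convenient to measure costs from the ceiling $\gamma_{\max}$. Then (4) reads

$$\psi_c=\gamma_{\max}+\min\Big\{0,\ \min_k g_k\Big\},\qquad\text{where } g_k=\theta_k(D_k-Q_k).\tag{6}$$

The last constraint in (5) cannot be dropped, so every proof has to use it.

**Example 1.** *Take two variables of weight 1 and labels $\alpha,a,b$. Let $\gamma_a=\gamma_b=0$, $\gamma_\alpha=\gamma_{\max}=1$, and $Q_k=1+\varepsilon$ for all $k$, where $0<\varepsilon\le1$. The energy $f(t_1,t_2)$ of the $\alpha$-expansion from $(a,b)$ is 1 at $(0,0)$ and $1/(1+\varepsilon)$ elsewhere. It violates $f(0,0)+f(1,1)\le f(0,1)+f(1,0)$, an inequality satisfied by every two-variable function that a graph with auxiliary nodes can represent [5].*

## 4. Transforming the Move Energies

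One transformation serves for every move of the form (2).

**Theorem 1.** *Let $\psi_c$ be a robust potential, $\alpha$ a label and $\mathbf y$ a base labelling. There is a label $d\ne\alpha$ such that $g_k(\mathbf y)\ge0$ for all $k\notin\{\alpha,d\}$. For any such $d$ and every $\mathbf x=T(\mathbf y,\mathbf t)$,*

$$\psi_c(\mathbf x)=\gamma_{\max}+\min_{m_0,m_1\in\{0,1\}}\Big(m_0\,g_d(\mathbf x)+(1-m_1)\,g_\alpha(\mathbf x)\Big).\tag{7}$$

*The expression being minimized is a submodular quadratic in $(\mathbf t,m_0,m_1)$ with at most $2|c|$ products.*

*Proof.* See the appendix. □

We call such a label $d$ *admissible*. For instance, any minimizer of $g_k(\mathbf y)$ over $k\ne\alpha$ is admissible. Summing (7) over the cliques gives the main result of [4].

**Corollary 1.** *For an energy (1) satisfying (3), an optimal swap or expansion move can be computed by one st-mincut. Each robust potential contributes at most two auxiliary nodes and $O(|c|)$ edges. If there are only two labels, one st-mincut gives a global minimum of $E$.*

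*Proof.* See the appendix. □

The algorithm needs nothing further. The rest of this section translates (7) into the notation of [4], to confirm that it contains the explicit formulas stated there.

**Corollary 2.** *Let $d$ be admissible, and suppose that throughout the move*

$$D_\alpha=R_\alpha+\sum_{i\in A}w_it_i,\qquad D_d=R_d+\sum_{i\in B}w_i(1-t_i)\tag{8}$$

*for sets $A,B\subseteq c$ and constants $R_\alpha,R_d$. Put $\lambda_k=\gamma_k+\theta_kR_k$ for $k\in\{\alpha,d\}$, and*

$$\delta=\gamma_{\max}-\lambda_\alpha-\lambda_d,\qquad r_0=\lambda_\alpha+\delta,\qquad r_1=\lambda_d+\delta.$$

*Then $\psi_c(\mathbf x)$ equals both sides of*

$$\begin{aligned}
&\min_{m_0,m_1}\Big(r_0(1-m_0)+\theta_dm_0\sum_{i\in B}w_i(1-t_i)+r_1m_1+\theta_\alpha(1-m_1)\sum_{i\in A}w_it_i-\delta\Big)\\
&\qquad=\begin{cases}\gamma_\alpha+\theta_\alpha D_\alpha&\text{if } D_\alpha<Q_\alpha,\\ \gamma_d+\theta_dD_d&\text{if } D_d\le Q_d,\\ \gamma_{\max}&\text{otherwise.}\end{cases}
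\end{aligned}\tag{9}$$

*Proof.* See the appendix. □

### 4.1. Swap Moves

Let $A=B$ be the set of free variables of $c$, and let $R$ be the total weight of the others. Then (8) holds with $d=\beta$ and $R_\alpha=R_\beta=R$.

Theorem 1 of [4] concerns the case $R\le\max\{Q_\alpha,Q_\beta\}$. Here $\beta$ is admissible, because $D_k(\mathbf y)\ge P-R\ge Q_k$ for $k\notin\{\alpha,\beta\}$. Identity (9) is then exactly that theorem.

For larger $R$, the terms $g_\alpha$ and $g_\beta$ stay non-negative and the other $g_k$ do not change. This is the constant move energy that [4] sets aside.

### 4.2. Expansion Moves

For an expansion, (8) holds with

$$A=\{i\in c:y_i\ne\alpha\},\quad R_\alpha=0,\qquad B=\{i\in c:y_i=d\},\quad R_d=D_d(\mathbf y).$$

In [4], a label $d\ne\alpha$ is called *dominant* if $D_d(\mathbf y)<Q_d$. A dominant label is admissible by inequality (10) of the appendix, and (9) is then Theorem 2 of [4].

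If no label is dominant, then $g_d(\mathbf x)\ge g_d(\mathbf y)\ge0$, so we may set $m_0=0$. Since $r_0-\delta=\lambda_\alpha$, this leaves the formula with one auxiliary variable, equation (29) of [4].

The formulas in [4] are printed with $A=c$. This agrees with our choice when $t_i=0$ for the variables already labelled $\alpha$, which loses no move. To obtain the printed identities for every $\mathbf t$, replace each $\alpha$ in $\mathbf y$ by a symbol outside $\mathcal L$. The proofs of Theorem 1 and Corollary 2 never use $y_i\in\mathcal L$.

## 5. Discussion and Conclusion

The proof of Theorem 1 consists of one counting inequality, one comparison of minima and one check of signs. Three parts of the earlier proofs are no longer needed.

1. **A second argument for swaps.** Both [4] and [9] argue separately for the two moves. Here a swap is an expansion from another base, with some variables fixed.
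2. **Locating the minimum.** The proofs in [4] compute where each auxiliary variable changes state and how these thresholds are ordered. We compare two lists of numbers, so no piecewise function appears in the proof of Theorem 1 or Corollary 1. Cliques with constant move energy or no dominant label need no special treatment.
3. **An auxiliary labelling problem.** The free label, range moves and infinite penalty of [9] disappear. The fourth state of $(m_0,m_1)$ is harmless, so it need not be forbidden.

The same proof gives two small extensions. First, if all $t_i$ are left free over the swap base, (2) is the expansion-shrink move of [10]. Corollary 1 therefore holds for that move too.

Second, Theorem 1 holds for label-dependent weights $w_i^k\ge0$ whenever

$$Q_a+Q_b\le\sum_{i\in c}\min\{w_i^a,w_i^b\}\qquad(a\ne b),$$

since this sum can replace $P$ in (10). Such weights are defined in [4] but are excluded from its theorems, and some extra condition on them is necessary. To see this, alter Example 1 by taking $w^a=w^\alpha=(1,0)$, $w^b=(0,1)$ and $Q_k=1/3$. Then $Q_a+Q_b<P=1$, but the move energy is $(1-t_1)(1-t_2)$, which is not submodular.

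## Appendix

**Theorem 1** There is a label $d\ne\alpha$ with $g_k(\mathbf y)\ge0$ for all $k\notin\{\alpha,d\}$. For any such $d$ and every $\mathbf x=T(\mathbf y,\mathbf t)$, the number $\psi_c(\mathbf x)-\gamma_{\max}$ is the minimum over binary $m_0,m_1$ of

$$H=m_0\,g_d(\mathbf x)+(1-m_1)\,g_\alpha(\mathbf x),$$

and $H$ is a submodular quadratic with at most $2|c|$ products.

*Proof.* If $a\ne b$, every variable disagrees with $a$ or with $b$. So at every labelling

$$D_a+D_b\ \ge\ P\ \ge\ Q_a+Q_b,\tag{10}$$

and therefore at most one of the $g_k$ is negative. Applying this at $\mathbf y$ shows that $d$ exists.

In passing from $\mathbf y$ to $\mathbf x$, no label other than $\alpha$ gains a variable. Hence $g_k(\mathbf x)\ge g_k(\mathbf y)\ge0$ for $k\notin\{\alpha,d\}$, and at $\mathbf x$ equation (6) gives

$$\psi_c-\gamma_{\max}=\min\{0,\ g_\alpha,\ g_d\}=\min\{0,\ g_\alpha,\ g_d,\ g_\alpha+g_d\}.\tag{11}$$

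The second equality holds because one of $g_\alpha,g_d$ is non-negative, so their sum is at least the other. The four numbers on the right are the four values of $H$.

Finally, $[x_i\ne\alpha]=[y_i\ne\alpha]\,t_i$ and $[x_i\ne d]=1-[y_i=d]\,t_i$. So $H$ is quadratic, and its only products are $-\theta_\alpha w_i\,m_1t_i$ for $y_i\ne\alpha$ and $-\theta_dw_i\,m_0t_i$ for $y_i=d$. None has a positive coefficient. □

**Corollary 1** One st-mincut, with at most two auxiliary nodes and $O(|c|)$ edges per robust potential, gives an optimal move. With two labels it gives a global minimum.

*Proof.* Apply Theorem 1 to each clique, with its own $d$, $m_0$ and $m_1$, and substitute the fixed values of $\mathbf t$. Unary terms, and pairwise terms containing a fixed variable, are affine in the free $t_i$. In any other pairwise term, the coefficient of $t_it_j$ is the left side of (3) minus the right side, so it is not positive.

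The sum of all these terms is a submodular quadratic, and its minimum over the auxiliary variables is $E(T(\mathbf y,\mathbf t))$. Section 2.3 turns it into a graph of the stated size. When $\mathcal L=\{\alpha,\beta\}$, a single swap reaches every labelling. □

**Corollary 2** If $d$ is admissible and (8) holds, both sides of (9) equal $\psi_c(\mathbf x)$.

*Proof.* The definitions give $\gamma_{\max}=r_0+r_1-\delta$ and

$$g_\alpha=\theta_\alpha\sum_{i\in A}w_it_i-r_1,\qquad g_d=\theta_d\sum_{i\in B}w_i(1-t_i)-r_0.$$

Substituting these into (7) gives the left side of (9).

By (10), the three cases on the right side are disjoint. They imply $g_\alpha\le0\le g_d$, $\;g_d\le0\le g_\alpha$ and $g_\alpha,g_d\ge0$ respectively. In each case the listed value is $\gamma_{\max}+\min\{0,g_\alpha,g_d\}$, which equals $\psi_c(\mathbf x)$ by (11). □
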